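# How Far Can the Degree of Difficulty of a Geometric Program Be Lowered?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *degree of difficulty* of a system of posynomial constraints is the number of its terms minus the rank of its exponent matrix. A *formulation* of a set is such a system, possibly with reversed constraints and auxiliary variables, whose feasible solutions project onto the set.

Every open semialgebraic subset of the positive orthant of $\mathbb R^m$ is shown to have a formulation with degree of difficulty $m+3$, whatever the number and the degrees of its defining polynomials. For each $m\ge2$, some such set has no formulation with degree of difficulty less than $m$. The answer changes when *equilibrium solutions* must be preserved. For signomial constraints with variable right-hand sides, arbitrary real exponents, and generic coefficients, the degree of difficulty produced by the transformation of Duffin and Peterson cannot then be lowered even by one. When these signomials are posynomials with exponents of full rank, the same bound holds for all formulations without reversed constraints.

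## 1. Introduction

Duffin and Peterson (Ref. 1) transformed signomial and algebraic programs into reversed geometric programs. They also showed that the dual equilibrium solutions of such programs satisfy systems of equations in which only $d$ equations are nonlinear. The number $d$ is the degree of difficulty, the classical measure of hardness in geometric programming (Ref. 2). Their transformation leaves it large. For example, a dense polynomial objective of degree $D$ in $m$ variables gives $d=\binom{m+D}{m}-m-1$.

Several devices lower $d$ by changing the problem. Condensation (Refs. 3–4) replaces posynomials by approximating monomials, and McNamara (Ref. 5) uses augmented programs with $d=0$ whose parameters must themselves be searched for. We ask what can be achieved by exact reformulation with arbitrarily many auxiliary variables, as Yannakakis (Ref. 6) did for the size of linear programs. We know of no earlier upper bound that depends on $m$ alone, and of no earlier lower bound that covers all formulations.

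Section 3 shows that $d=m+3$ suffices for every open semialgebraic set, and Section 4 shows that this is best possible up to the additive constant. The construction may use very many terms, and it yields no faster algorithm. It also makes no provision for equilibrium solutions, which the indirect method of Ref. 1 needs. Section 5 shows that losing them is the price of any improvement: for generic signomials with variable right-hand sides, the transformation of Ref. 1 is exactly optimal among those that preserve equilibria. The Appendix gives closed sets in the plane that have $d=2$ when one reversed constraint is allowed, but require arbitrarily large $d$ otherwise.

Several ideas are borrowed. Lemma 3.1 uses the two factorizations of a joint probability distribution, as do the algorithms of Arimoto and Blahut (Refs. 7–8). Lemma 3.2 is a logarithmic form of Kumar's approximation of polynomials by a few products of affine functions (Ref. 9). The first half of the proof of Lemma 3.3 is a version of Motzkin's projection theorem (Ref. 10). Section 5 is in the spirit of the transcendence bounds of Motzkin and Belaga for polynomial evaluation (Chapter 5 of Ref. 11). Counting parameters does not suffice here, because a formulation with small $d$ may contain any number of real exponents. We handle them with the differential algebra of Ax and Rosenlicht (Refs. 12–13), guided by the link between entropy identities and derivations found in Cathelineau's work (Ref. 14).

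Apart from standard theorems, which are stated where they are needed, the proofs are self-contained.

## 2. Formulations and Their Degree of Difficulty

We write $\mathbb R_+$ for the strictly positive reals and $t^\alpha$ for $\prod_jt_j^{\alpha_j}$. A *monomial* is a function $ct^\alpha$ with $c>0$ and $\alpha$ real.

**System $\Sigma$.** The variables $t\in\mathbb R_+^m$ and finitely many positive auxiliary variables $y$ are subject to

$$\sum_{i\in[k]}u_i(t,y)\le1,\quad k\in P,\qquad\qquad \sum_{i\in[k]}u_i(t,y)\ge1,\quad k\in R.$$

Here, the *blocks* $[k]$ partition $\{1,\dots,n\}$, and each *term* $u_i$ is a monomial with exponent vector $a_i$.

The constraints indexed by $R$ are *reversed*, and $\Sigma$ is a *prototype* system if $R$ is empty. We call $\Sigma$ a *formulation* of the set of all $t$ that extend to a feasible solution $(t,y)$. If $A$ is the matrix with rows $a_i$, the *degree of difficulty* of $\Sigma$ is

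$$d(\Sigma)\triangleq n-\operatorname{rank}A.$$

Suppose that a monomial with exponent vector $a_0$ is to be minimized subject to $\Sigma$. By Definition 3.1 of Ref. 1, a feasible solution is a *primal equilibrium solution* if there is a vector $\delta\ge0$, the *dual equilibrium solution*, such that

$$a_0+\sum_{k\in P}\sum_{i\in[k]}\delta_ia_i-\sum_{k\in R}\sum_{i\in[k]}\delta_ia_i=0,\tag{1}$$

$$\delta_i=\lambda_ku_i(t,y)\quad\text{for }i\in[k],\qquad\text{where }\lambda_k\triangleq\sum_{i\in[k]}\delta_i.\tag{2}$$

The primal equilibrium solutions are exactly the Karush–Kuhn–Tucker points (Theorem 3.3 of Ref. 1). By (2), the support $I$ of $\delta$ is a union of blocks whose constraints are active. Let $A_I$ consist of the rows indexed by $I$. The number of nonlinear equations attached to $\delta$ in Section 5 of Ref. 1 is

$$d(\delta)\triangleq|I|-\operatorname{rank}A_I\le d(\Sigma).$$

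Our benchmark is the following. Let

$$f_k(t)=\sum_jc_{kj}t^{\alpha_{kj}},\qquad k=1,\dots,K,$$

be signomials with $N$ terms in all. Each $f_k$ is assumed to have distinct exponent vectors, nonzero coefficients, and at least one positive coefficient. Put

$$E\triangleq\{(t,s)\in\mathbb R_+^{m+K}\mid f_k(t)\le s_k,\ k=1,\dots,K\}.\tag{3}$$

Let $\rho$ be the rank of the exponent vectors of the $N$ monomials $t^{\alpha_{kj}}/s_k$, and put

$$d_0\triangleq N-\rho.\tag{4}$$

If $f_k=h-h'$ is a difference of posynomials, Section 2 of Ref. 1 replaces $f_k/s_k\le1$ by $h/s_k\le y_k\le h'/s_k+1$. After division by $y_k$, this adds the single term $1/y_k$ and raises the rank by one. The resulting formulation of $E$ therefore has degree of difficulty $d_0$. For $K=1$ and full rank, this is the familiar number $N-m-1$.

Both lower bounds use sets that are *definable*, meaning first-order definable with real parameters in the ordered real field with exponentiation. We need four consequences of Wilkie's theorem and of analytic cell decomposition (Refs. 16–18).

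(D1) A definable set with empty interior is nowhere dense.

(D2) A definable family of nonempty sets has a definable selection.

(D3) The domain of a definable map has a finite cylindrical decomposition into cells on which the map is analytic.

(D4) A definable set has finitely many connected components. Two points of one component are joined in it by a continuous path that is continuously differentiable off a finite set.

## 3. Open Semialgebraic Sets Formulated with Degree of Difficulty $m+3$

The construction starts from a system that evaluates any number of linear forms at a cost depending only on the number of their variables.

Let $L_1,\dots,L_J$ be nonzero linear forms in $w=(w_1,\dots,w_\kappa)$ with nonnegative coefficients, and suppose that each $w_i$ occurs in at least one of them. After rescaling the $w_i$, we can write $L_j(w)=\sum_iM_{ij}w_i$ with $\sum_jM_{ij}=1$ for each $i$.

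**System $F$.** The positive variables $q_j$ and $r_{ij}$ are subject to

$$\sum_jq_j\le1,\qquad \sum_ir_{ij}\le1\quad(j=1,\dots,J),\qquad \sum_{i=1}^\kappa\prod_j\left(\frac{q_jr_{ij}}{M_{ij}}\right)^{M_{ij}}\ge1.$$

Here, only pairs $(i,j)$ with $M_{ij}>0$ occur.

**Lemma 3.1.** System $F$ has degree of difficulty $\kappa$. A vector $q$ extends to a feasible solution iff there is a $w\in\mathbb R_+^\kappa$ such that

$$q_j=L_j(w)\Big/\sum_lL_l(w),\qquad j=1,\dots,J.\tag{5}$$

**Proof.** The terms of the upper-bound constraints are the variables themselves, each occurring once, and there are $\kappa$ further terms. Hence $d(F)=\kappa$.

Given a feasible solution, let $w_i$ be the value of the $i$th reversed term. The weighted arithmetic-geometric mean inequality gives $w_i\le\sum_jq_jr_{ij}$, so

$$1\le\sum_iw_i\le\sum_jq_j\sum_ir_{ij}\le\sum_jq_j\le1.$$

Equality holds throughout. Thus $\sum_ir_{ij}=1$, and the equality case of the mean inequality gives $q_jr_{ij}=M_{ij}w_i$. Summing over $i$ yields $q_j=L_j(w)$, which implies (5).

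Conversely, given (5), scale $w$ so that $\sum_iw_i=1$ and put $r_{ij}=M_{ij}w_i/q_j$. Every constraint then holds with equality. □

The set of vectors (5) is unaffected by rescaling the $w_i$, so the lemma applies to forms that have not been normalized.

One further monomial constraint on $q$ can prescribe the sign of any linear combination of the functions $\log(L_j/L_l)$. The next lemma shows that such combinations imitate polynomials to high order. For $x=(x_0,\dots,x_m)$, write $|x|\triangleq x_0+\dots+x_m$.

**Lemma 3.2.** Let $G$ be a polynomial with $G(0)=0$, let $\nu$ be a positive integer, and let $\varepsilon>0$. There are finitely many real numbers $b_j$ and linear forms $\ell_j$ with nonnegative coefficients such that

$$\varphi(x)\triangleq\sum_jb_j\log(1+\ell_j(x))\tag{6}$$

differs from $G(x)$ by at most $\varepsilon|x|^\nu$ whenever $x\ge0$ and $|x|\le1$.

**Proof.** By polarization, $G$ is a linear combination of powers $\ell^h$ with $h\ge1$, where the coefficients of $\ell$ lie in $[0,1]$. It suffices to treat one such power.

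Take $D\ge\max(h,\nu)$. The matrix $(j^i)_{1\le i,j\le D}$ is nonsingular, so there are numbers $\gamma_j$ and $C$ for which $\psi(z)\triangleq\sum_{j=1}^D\gamma_j\log(1+jz)$ differs from $z^h$ by at most $Cz^{D+1}$ on $[0,1]$. For $0<\eta\le1$, the function $\eta^{-h}\psi(\eta\ell(x))$ has the form (6), and it differs from $\ell(x)^h$ by at most $C\eta|x|^\nu$. Now choose $\eta$ small. □

It remains to describe an open set by one polynomial inequality that tolerates this error. Let $\Delta\triangleq\{\theta\in\mathbb R^{m+1}\mid\theta\ge0,\ |\theta|=1\}$.

**Lemma 3.3.** Let $W\subseteq\Delta$ be semialgebraic and open in the hyperplane $|\theta|=1$. There are a polynomial $G$ with $G(0)=0$, a positive integer $\nu$, and a number $\varepsilon>0$ with the following properties.

(i) If $\theta\in W$, then $G(r\theta)\ge\varepsilon r^\nu$ for some $r\in(0,1)$.

(ii) If $\theta\in\Delta\setminus W$, then $G(r\theta)\le-\varepsilon r^\nu$ for every $r\in(0,1)$.

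**Proof.** An open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities (Theorem 2.7.2 of Ref. 19). Consider one such piece $\{\theta\in\Delta\mid p_1>0,\dots,p_l>0\}$ of $W$, with the $p_i$ scaled to have modulus at most one on $\Delta$. Put $h_i\triangleq16^{-i}p_1\cdots p_i$, and form the product

$$\prod\left[r-h_l\left(\pm\sqrt{h_1}\pm\dots\pm\sqrt{h_l}\right)\right]\tag{7}$$

over all choices of signs. It is even in each square root, so it is a polynomial in $(\theta,r)$.

If every $p_i(\theta)$ is positive, the choice of all plus signs gives a root $r\in(0,1)$. If some $p_i(\theta)$ vanishes, then $h_l=0$ and the only root is zero. In the remaining case, let $i$ be the first index with $p_i(\theta)<0$. The square roots before the $i$th are real, the $i$th is purely imaginary, and each later one has at most a quarter of the modulus of its predecessor. Every signed sum therefore has a nonzero imaginary part, and (7) has no real root.

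Let $H(\theta,r)$ be the product of the polynomials (7) over all pieces of $W$. It has a root $r\in(0,1)$ when $\theta\in W$, and no positive root when $\theta\in\Delta\setminus W$.

The Łojasiewicz inequality (Corollary 2.6.7 of Ref. 19) concerns continuous semialgebraic functions $g,g'\ge0$ on a compact semialgebraic set. It states that, if $g'$ vanishes wherever $g$ does, then $g$ dominates a positive multiple of a power of $g'$. Hence there are $\varepsilon>0$ and a positive integer $\nu_0$ such that

$$H(\theta,r)^2\ge2\varepsilon r^{\nu_0}\qquad\text{on }(\Delta\setminus W)\times[0,1].$$

For an integer $D>2\deg H$, the function

$$G(x)\triangleq|x|^D\left[\varepsilon|x|^{\nu_0}-H(x/|x|,|x|)^2\right]$$

is a polynomial that vanishes at the origin. It satisfies (i) and (ii) with $\nu=D+\nu_0$. □

The three lemmas combine to give the upper bound.

**Theorem 3.1.** Every open semialgebraic set $U\subseteq\mathbb R_+^m$ has a formulation with degree of difficulty $m+3$.

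**Proof.** Put $\theta(t)\triangleq(1,t_1,\dots,t_m)/(1+t_1+\dots+t_m)$, and apply Lemma 3.3 to $W=\theta(U)$. Then apply Lemma 3.2 to the resulting $G$ and $\nu$, with $\varepsilon/2$ in place of $\varepsilon$. We obtain a function $\varphi$ of the form (6) such that, for $t\in\mathbb R^m_+$,

$$t\in U\quad\text{iff}\quad\varphi(r\theta(t))\ge0\ \text{ for some }r\in(0,1).\tag{8}$$

Let $w=(w_0,\dots,w_{m+1})$ and $\sigma(w)\triangleq w_0+\dots+w_{m+1}$. Build system $F$, with $\kappa=m+2$, from the forms

$$w_0,\ \dots,\ w_m,\qquad\sigma(w),\qquad\sigma(w)+\ell_j(w_0,\dots,w_m).$$

Call the corresponding $q$-variables $q_0,\dots,q_m$, $q_*$, and $q_j'$. Substitute $q_i=t_iq_0$ for $i=1,\dots,m$. This is an invertible monomial change of variables, so it preserves the degree of difficulty. Finally, append the constraint

$$\prod_j(q_j'/q_*)^{-b_j}\le1.\tag{9}$$

The exponent matrix already had full column rank, so the new system has degree of difficulty $m+3$.

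Put $x=(w_0,\dots,w_m)/\sigma(w)$. As $w$ ranges over the positive orthant, $x$ ranges over all positive vectors with $|x|<1$. By Lemma 3.1, the feasible solutions of $F$ realize exactly the values $t_i=x_i/x_0$ and $q_j'/q_*=1+\ell_j(x)$. Thus, the vectors $x$ that belong to a given $t$ are the vectors $r\theta(t)$ with $0<r<1$, and (9) says that $\varphi(x)\ge0$. By (8), the system is a formulation of $U$. □

**Corollary 3.1.** Let $f$ be a positive, continuous, semialgebraic function on an open semialgebraic set $U\subseteq\mathbb R_+^m$. There is a reversed geometric program with degree of difficulty $m+4$ whose feasible values of $t$ form $U$, and whose infimum over the other variables is $f(t)$ for each $t\in U$.

To obtain this program, apply Theorem 3.1 to the open set $\{(t,s)\mid t\in U,\ s>f(t)\}$ and minimize $s$. The infimum is not attained.

## 4. A Lower Bound for Arbitrary Formulations

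The dependence on $m$ in Theorem 3.1 cannot be improved, even with irrational exponents and arbitrarily degenerate constraints.

**Theorem 4.1.** Let $m\ge2$, and let

$$U_m\triangleq\{t\mid 1/2<t_j<2\text{ for all }j,\ \ t_1+\dots+t_m>m\}.$$

If $S$ lies between $U_m$ and its closure, then every formulation $\Sigma$ of $S$ has $d(\Sigma)\ge m$.

**Proof.** Let $X\triangleq\log S$, with the logarithm taken componentwise, and let $Y$ be the hypersurface $\sum_j\exp x_j=m$. By strict convexity, the midpoint of two distinct points of $Y$ lies outside the closure of $X$. In particular, $X$ is not convex. We shall cover $X$ by convex sets that depend essentially on only $d-1$ parameters, where $d=d(\Sigma)$.

Let $v=(\log u_1,\dots,\log u_n)$. Choose a linear map $C:\mathbb R^n\to\mathbb R^d$ whose kernel is the column space of $A$. As the variables range over the positive orthant, $v$ ranges over an affine space $Cv=\gamma$. Since $X$ is nonempty and bounded, each vector in the kernel of $A$ has zero $t$-components. Hence $\log t=\pi v+x^0$ for some linear map $\pi$ and some vector $x^0$.

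Let $e_k\in\mathbb R^n$ be the indicator vector of block $[k]$. Let $\Gamma$ be the manifold of vectors $\xi$ that vanish on the prototype blocks and satisfy $\sum_{i\in[k]}\exp\xi_i=1$ for $k\in R$. Let $Q$ be the convex set of vectors $v$ that satisfy $\sum_{i\in[k]}\exp v_i\le1$ for $k\in P$ and are constant and nonnegative on each reversed block. The feasible vectors $v$ are the elements of $\Gamma+Q$ with $Cv=\gamma$. Therefore $X$ is the union of the convex sets

$$X(\xi)\triangleq\{\pi v+x^0\mid v\in\xi+Q,\ Cv=\gamma\},\qquad\xi\in\Gamma.$$

Note that $X(\xi)$ depends only on $C\xi$ and $\pi\xi$.

Suppose that $X(\xi)$ is nonempty, that $\tau$ is tangent to $\Gamma$ at $\xi$, and that $k\in R$. For each real $a$, we claim that

$$C(\tau+ae_k)=0\quad\text{implies}\quad\pi(\tau+ae_k)=0.\tag{10}$$

After changing the signs of $\tau$ and $a$ if necessary, we have $a\ge0$. On each reversed block,

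$$\sum_i\exp(\xi_i+h\tau_i)\ge\sum_i(1+h\tau_i)\exp\xi_i=1.$$

Thus, a feasible $v\in\xi+Q$ remains feasible along the ray $v+h(\tau+ae_k)$, $h\ge0$. The boundedness of $X$ now gives (10).

Suppose that $Ce_k=0$ for every $k\in R$. Then $\pi e_k=0$ by (10), and each reversed constraint can be satisfied by a shift along $e_k$ that leaves $t$ unchanged. This would make $X$ convex. Hence some $k\in R$ has $Ce_k\ne0$. Write $e=e_k$, and let $\bar C:\mathbb R^n\to\mathbb R^{d-1}$ be $C$ followed by the quotient by the line through $Ce$.

Consider a continuous path $\xi(h)$, $0\le h\le1$, in $\Gamma$ that is continuously differentiable off a finite set. Assume that every $X(\xi(h))$ is nonempty and that $\bar C\xi(h)$ is constant. Then $C\xi(h)=C\xi(0)+a(h)Ce$ for a function $a$ with the same regularity. Differentiating and using (10), we obtain $\pi\xi(1)=\pi\xi(0)+a(1)\pi e$. Since $Q+ae\subseteq Q$ for $a\ge0$, we conclude that

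$$\text{one of the sets }X(\xi(0)),\ X(\xi(1))\text{ contains the other.}\tag{11}$$

Now assume that $d\le m-1$. For small $p\in\mathbb R^{m-1}$ and small $\eta>0$, the point

$$x(p,\eta)\triangleq\Big(p,\ \eta+\log\Big[m-\sum_{j<m}\exp p_j\Big]\Big)$$

lies in $X$. By (D2), there is a definable map $\xi(p,\eta)\in\Gamma$ with $x(p,\eta)\in X(\xi(p,\eta))$. By (D3), it is continuous on $B\times(0,\eta_0)$ for some closed $(m-1)$-cube $B$ and some $\eta_0>0$. For fixed $\eta\in(0,\eta_0)$, regard $p\mapsto\bar C\xi(p,\eta)$ as a continuous map from $B$ into $\mathbb R^{m-2}$.

Some connected component of a fiber of this map meets two opposite faces of $B$. To see this, cover the image by finitely many small closed boxes with no point in more than $m-1$ of them. The components of their preimages form a finite closed cover of $B$ with the same bound on multiplicity. Lebesgue's covering theorem (Chapter IV of Ref. 20) states that some member of such a cover meets two opposite faces. Let the boxes shrink, and take a Hausdorff limit of these connected members.

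By (D4) and (11), there are points $p,p'$ on opposite faces of $B$ such that $x(p,\eta)$ and $x(p',\eta)$ lie in one convex subset of $X$. Letting $\eta\to0$ along a suitable sequence gives two distinct points of $Y$ whose midpoint lies in the closure of $X$. This is a contradiction. □

## 5. A Lower Bound for Formulations That Preserve Equilibria

We return to the set $E$ in (3). Suppose that all $f_k(t)$ are positive and that $\mu\in\mathbb R_+^K$. Put

$$w_{kj}(t)\triangleq c_{kj}t^{\alpha_{kj}}/f_k(t),\qquad\text{so that}\qquad\sum_jw_{kj}(t)=1,$$

and define a monomial objective in the variables $(t',s')$ by

$$g_{t,\mu}(t',s')\triangleq\prod_{k,j}\left[s_k'/(t')^{\alpha_{kj}}\right]^{\mu_kw_{kj}(t)}.\tag{12}$$

The point $(t,f(t))$ is a Karush–Kuhn–Tucker point for minimizing $\log g_{t,\mu}$ subject to $f_k(t')/s'_k\le1$, with multipliers $\mu_k$.

**Definition 5.1.** A system $\Sigma$ in the variables $(t,s,y)$ *preserves equilibria* if, for all $(t,\mu)$ in some nonempty open set of such pairs, the point $(t,f(t))$ extends to a primal equilibrium solution for minimizing $g_{t,\mu}$ subject to $\Sigma$.

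The open set may be arbitrarily small. The formulation of Ref. 1 has the required extension for every pair $(t,\mu)$: take $y_k=h(t)/f_k(t)$, and give both of the constraints containing $y_k$ the multiplier $\lambda=\mu_ky_k$. For a posynomial $f_k$, take $\lambda=\mu_k$.

We call the coefficients $c_{kj}$ *generic* if they are algebraically independent over the field generated by the numbers $t^{\alpha_{kj}}$, where $t$ runs over the positive rational vectors. This field is countable, so almost every coefficient vector is generic. For rational exponents, the condition is algebraic independence over $\mathbb Q$.

A *derivation* of a field is an additive map $D$ of the field into itself that obeys the product rule. In characteristic zero, derivations can be prescribed freely on algebraically independent elements, and they extend to every larger field. The following lemma allows us to differentiate with respect to the coefficients without varying the formulation.

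**Lemma 5.1.** Let $U_l>0$ and $\Pi_l$ be finitely many real analytic functions on an open ball $\Omega$. Let $\mathbb F$ be the field of quotients of real analytic functions on $\Omega$. Suppose that

(i) $\sum_l\Pi_l(\omega)\log U_l(\omega')$ is independent of $\omega'\in\Omega$ for each $\omega\in\Omega$;

(ii) $\sum_l\Pi_l\,DU_l/U_l=0$ for every derivation $D$ of $\mathbb F$.

Then every derivation $D$ of $\mathbb R$ satisfies

$$\sum_l\Pi_l(\omega)\,\frac{D(U_l(\omega_0))}{U_l(\omega_0)}=0\qquad\text{for all }\omega,\omega_0\in\Omega.\tag{13}$$

**Proof.** Let $\mathcal W$ be the space of real vectors $r$ for which $\sum_lr_l\log U_l$ is constant. Let $\mathcal M$ be the $\mathbb F$-space of vectors $Z$ in the $\mathbb F$-span of $\mathcal W$ such that

$$\sum_lZ_l\,DU_l/U_l=0\tag{14}$$

for every $\mathbb R$-linear derivation $D$ of $\mathbb F$. Hypotheses (i) and (ii) give $\Pi\in\mathcal M$.

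Let $\partial$ be a partial derivative on $\Omega$. Apply it to (14), using

$$\partial(DU/U)=D(\partial U/U)+(\partial D-D\partial)U/U.$$

The first summand contributes nothing, because $\sum_lr_l\,\partial U_l/U_l=0$ for $r\in\mathcal W$ and $D$ is $\mathbb R$-linear. The second contributes nothing, because $\partial D-D\partial$ is another $\mathbb R$-linear derivation. Hence $\partial Z\in\mathcal M$ whenever $Z\in\mathcal M$.

Take the basis of $\mathcal M$ in reduced row echelon form. A partial derivative of a basis vector lies in $\mathcal M$ and vanishes in every pivot position, so it is zero. Thus $\mathcal M$ has a basis of real vectors.

Write such a basis vector as $\sum_h\beta_hr^h$, where the $r^h$ are integer vectors and the reals $\beta_h$ are linearly independent over $\mathbb Q$. With $V_h\triangleq\prod_lU_l^{r_l^h}$, Eq. (14) says that the Kähler differential $\sum_h\beta_h\,dV_h/V_h$ of $\mathbb F$ over $\mathbb R$ is zero. Proposition 4 of Ref. 13 states that, for rationally independent $\beta_h$, this happens only if each $V_h$ is algebraic over the ground field. Each $V_h$ is therefore constant.

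Collecting these vectors over the whole basis, we can write $\Pi=\sum_h\psi_hr^h$, where $\psi_h\in\mathbb F$, the $r^h$ are integer vectors, and the $V_h$ are positive constants. Extend the given derivation $D$ of $\mathbb R$ to $\mathbb F$. Hypothesis (ii) becomes $\sum_h\psi_h\,DV_h/V_h=0$. Substituting $V_h=\prod_lU_l(\omega_0)^{r_l^h}$ gives (13). □

We can now show that $d_0$ is the exact minimum.

**Theorem 5.1.** Let the exponents $\alpha_{kj}$ be arbitrary and the coefficients generic. Let $\Sigma$ be any system in variables $(t,s,y)$. Consider the pairs $(t,\mu)$ for which $(t,f(t))$ extends to a primal equilibrium solution for $g_{t,\mu}$ whose dual equilibrium solution $\delta$ can be chosen with $d(\delta)<d_0$. These pairs form a nowhere dense set. In particular, if $\Sigma$ preserves equilibria, then

$$d(\Sigma)\ge d_0.$$

**Proof.** The set in question is definable. Suppose that it is not nowhere dense. By (D1)–(D3), it contains an open ball $\Omega$ of points $\omega=(t,\mu)$ on which we can choose $y(\omega)$ and $\delta(\omega)$ analytically, with fixed support $I$ and with $d(\delta)<d_0$.

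For $i\in I$, put $p_i=\delta_i$ on prototype blocks and $p_i=-\delta_i$ on reversed blocks. Let $a_{kj}$ be the exponent vector of $t^{\alpha_{kj}}/s_k$ in the variables $(t,s,y)$. By (12), Eq. (1) reads

$$\sum_{i\in I}p_i(\omega)a_i=\sum_{k,j}\mu_kw_{kj}(t)\,a_{kj}.\tag{15}$$

The right-hand side lies in a fixed space of dimension $\rho$, so the vectors $p(\omega)$ lie in a space of dimension at most $d(\delta)+\rho$. Hence the real span $\mathcal E$ of the functions $p_i$ satisfies

$$\dim\mathcal E\le d(\delta)+\rho<N.\tag{16}$$

The $s_k$-component of (15) shows that $\mu_k\in\mathcal E$.

Apply Lemma 5.1 to the pairs

$$(U_l,\Pi_l)=(u_i,\ p_i),\quad i\in I,\qquad\text{and}\qquad(U_l,\Pi_l)=(|w_{kj}|,\ -\mu_kw_{kj}),$$

where $u_i$ is evaluated at $(t,f(t),y(\omega))$. Each $U_l$ is the value of a monomial at this point, so (15) gives hypothesis (i). By (2), a block in $I$ contributes $\pm\lambda_kD(\sum_{i\in[k]}u_i)$ to the sum in hypothesis (ii). Likewise, $f_k$ contributes $-\mu_kD(\sum_jw_{kj})$. Both inner sums are identically one, so (ii) holds.

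Choose $\omega_0=(t^0,\mu^0)\in\Omega$ with $t^0$ rational. The $N$ numbers $v_{kj}\triangleq c_{kj}(t^0)^{\alpha_{kj}}$ are algebraically independent over $\mathbb Q$. Fix $(k,j)$, and take a derivation $D$ of $\mathbb R$ that satisfies $Dv_{kj}=v_{kj}$ and annihilates the other $N-1$ numbers. Its logarithmic derivative on $w_{k'j'}(t^0)$ equals $1-w_{kj}(t^0)$ if $(k',j')=(k,j)$, equals $-w_{kj}(t^0)$ if $k'=k$ and $j'\ne j$, and vanishes otherwise. Equation (13) becomes

$$\mu_kw_{kj}(t)-w_{kj}(t^0)\mu_k=\sum_{i\in I}\frac{D(u_i(\omega_0))}{u_i(\omega_0)}\,p_i(\omega).$$

Thus all $N$ functions $\mu_kw_{kj}(t)$ belong to $\mathcal E$. They are linearly independent, because the $\mu_k$ are independent variables and each $f_k$ has distinct exponents. This contradicts (16). □

Genericity excludes rational coefficients, but the theorem has a consequence for them as well.

**Corollary 5.1.** Fix the exponents and an integer $n$. Consider the coefficient vectors for which some system with at most $n$ terms preserves equilibria and has degree of difficulty less than $d_0$. These vectors form a nowhere dense set.

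Indeed, auxiliary columns of $A$ that depend on the other auxiliary columns can be discarded, so at most $n$ auxiliary variables are needed. The set is therefore definable. It has measure zero by Theorem 5.1, and (D1) applies.

For prototype systems, the hypothesis about equilibria can be dropped. The two reductions in the following proof are classical (Chapter VI of Ref. 2 and Ref. 15). What matters here is that neither raises the degree of difficulty.

**Theorem 5.2.** Let the $f_k$ be posynomials with generic coefficients, and suppose that $\rho=m+K$. If a prototype system $\Sigma$ is a formulation of $E$, or of any dense subset of $E$, then $d(\Sigma)\ge d_0$.

**Proof.** Among the prototype formulations of dense subsets of $E$ with degree of difficulty at most $d(\Sigma)$, choose one with the fewest terms. By Theorem 5.1, it suffices to show that this one preserves equilibria. We work with the logarithms of the variables, so that its feasible set is convex.

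First, some feasible solution satisfies all constraints strictly. Otherwise, averaging shows that one constraint is active on the whole feasible set. By strict convexity of the exponential, each of its terms is constant there. Restrict the variables to the affine space on which these terms take their constant values, and delete the constraint. This affine space projects onto $\mathbb R^{m+K}$, because $E$ has interior points, so $(\log t,\log s)$ can be retained among its coordinates. The rank falls by at most the number of deleted terms. We obtain a smaller formulation with no larger degree of difficulty, contrary to our choice.

Now fix $(t,\mu)$. Let $\zeta$ be a direction with $A\zeta\le0$ along which $g_{t,\mu}$ does not increase. Its projection is a recession direction of $\log E$, so no monomial $t^{\alpha_{kj}}/s_k$ increases along it. The exponents $\mu_kw_{kj}(t)$ in (12) are positive, so all these monomials are constant along $\zeta$. Since $\rho=m+K$, the direction $\zeta$ moves only auxiliary variables.

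If $A\zeta\ne0$, delete the terms that decrease along $\zeta$. This relaxes the system and does not raise its degree of difficulty. A strictly feasible solution of the relaxed system becomes feasible for the former system after a long enough move along $\zeta$. Such solutions are dense in the relaxed feasible set, by the first step. Hence the relaxed system still formulates a dense subset of $E$, again contrary to our choice.

Thus $A\zeta=0$ for every such direction. The feasible sublevel sets of $g_{t,\mu}$ are therefore compact modulo the kernel of $A$, and its minimum is attained. By density, a minimizer projects to a minimizer on $E$. The weighted mean inequality shows that the minimizers on $E$ are the points with $c_{kj}(t')^{\alpha_{kj}}/s_k'=w_{kj}(t)$ for all $k,j$. By the rank assumption, the only such point is $(t,f(t))$. Finally, strict feasibility supplies Lagrange multipliers, so our minimizer is a primal equilibrium solution. □

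## 6. Appendix

The following example shows that the hypotheses of Theorems 5.1 and 5.2 on the formulation cannot be removed, even for the closed set $E$. For positive numbers $b_0,\dots,b_D$, let

$$f(t)\triangleq b_0\prod_{j=1}^D(1+b_jt),\qquad E=\{(t,s)\in\mathbb R_+^2\mid f(t)\le s\}.$$

The posynomial $f$ has $D+1$ terms, so $d_0=D-1$. Suppose that the $b_j$ are algebraically independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, the exponentials of the square roots of distinct primes will do. The $b_j$ are algebraic over the field generated by the $D+1$ coefficients of $f$, so those coefficients are generic. Consequently, every prototype formulation of $E$, and every formulation that preserves equilibria, has degree of difficulty at least $D-1$.

On the other hand, put $\beta\triangleq1+b_1+\dots+b_D$, and consider the system

$$q+qt+\sum_{j=1}^Dq_j\le1,\qquad r_j+r_j'\le1\quad(j=1,\dots,D),$$

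$$(D+1)\Big[q\prod_jq_jr_j\Big]^{1/(D+1)}+\beta\Big[qt\prod_j(q_jr_j'/b_j)^{b_j}\Big]^{1/\beta}\ge1,$$

$$b_0s^{-1}q^{-D}\prod_jq_j\le1.$$

The two reversed terms are at most $q+\sum_jq_jr_j$ and $qt+\sum_jq_jr_j'$, respectively. As in Lemma 3.1, the first two lines force

$$q_jr_j=q,\qquad q_jr_j'=b_jqt,\qquad r_j+r_j'=1,$$

and they can be satisfied for every $t>0$. Hence $q_j=q(1+b_jt)$, and the last constraint says exactly that $f(t)\le s$. The system has $3D+5$ terms, and its exponent matrix has rank $3D+3$. It is therefore a formulation of $E$ with degree of difficulty two, for every $D$.

We do not know whether every *closed* semialgebraic subset of $\mathbb R_+^m$ has a formulation whose degree of difficulty is bounded in terms of $m$. Openness is what absorbs the error in Lemma 3.2. A similar question about removing the error term from depth-three circuits is raised in Ref. 9.
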